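# Characterizing Linearizable Set Partitioning Problems by the RLT

Claude

*Autonomous unpublished manuscript*

## Abstract

Waddell and Adams showed that a quadratic assignment problem is linearizable if and only if a relaxed version of its level-1 reformulation-linearization technique (RLT) form is bounded. We extend this characterization to objectives of degree $d$ over the perfect matchings of a uniform hypergraph, partite or not. The hypothesis is a robustness condition, linear in $d$, on absorbers and on the extension of small matchings. No symmetry is assumed. Under this condition we determine the affine hull of the lifted feasible set and give its dimension in closed form.

The condition holds, for all $d$ up to a small constant fraction of the number of vertices, whenever the minimum degree density exceeds the threshold for the existence of a perfect matching by a fixed amount. Below that threshold there are feasible hypergraphs for which the characterization fails, already for $d=2$.

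## 1 Introduction

A set partitioning problem with an objective of degree $d$ takes the form

$$\text{P: minimize}\Big\{\sum_{|S|\le d}c_S\prod_{e\in S}x_e:\ \sum_{e\ni v}x_e=1\ \ \forall\,v\in V,\ \ x\in\{0,1\}^E\Big\}.$$

We study the following families $E$. Fix a *type* $r=(r_1,\dots,r_m)$ of positive integers with sum $k\ge2$. The set $V$ is a disjoint union of classes $V_1,\dots,V_m$ with $|V_i|=r_in$. A *block* is a set having exactly $r_i$ vertices in each $V_i$. A *pattern* $H=(V,E)$ of order $n$ is any family $E$ of blocks, called *edges*. The feasible points of P are the perfect matchings of $H$. Throughout, $S$ ranges over matchings, that is, sets of pairwise disjoint edges.

The quadratic assignment problem (qap) has type $(1,1)$, degree $2$, and every block as an edge. Type $(1,\dots,1)$ gives axial multi-index assignment with forbidden cells. Type $(2)$ gives matching in general graphs, and type $(k)$ gives partitioning into permitted groups of size $k$.

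An instance of P is *linearizable* if there are numbers $\kappa$ and $\hat c_e$ such that its objective equals $\kappa+\sum_e\hat c_ex_e$ at every feasible point.

For the qap, Kabadi and Punnen [10] gave a recognition algorithm. Waddell's dissertation [18, Theorems 3.3–3.5], and later the paper of Waddell and Adams [20], proved that linearizability is equivalent to boundedness of the level-1 RLT form of [1] with the sign restrictions on the product variables removed. They also found the dimension of the lifted polytope. The dissertation asks about the three-dimensional assignment problem and set partitioning, among others. Waddell [19] later showed, for general quadratic problems, that the linearizable instances are governed by the affine hull of the lifted feasible set. The difficulty is to determine that hull.

The strongest descriptions that we know in higher degree concern highly symmetric graphs. Braun et al. [5] derive every valid equation of degree $d$ for complete graphs within degree $2d-1$. Rhoades [16] determines the associated graded ideal of the permutation matrices, which yields the exact RLT description for complete bipartite graphs in every degree. Related work treats involutions [14] and derangements [13]. For complete multi-index patterns, the valid *linear* equations are studied in [3, 6, 12].

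Our primary contribution is a characterization that needs neither completeness nor symmetry nor $k=2$. Suppose that $H$ is $(q,t)$-robust, as defined in Section 2.2, and that $t\ge14kqd$. We prove the following.

- The level-$(d-1)$ RLT equations describe the affine hull of the lifted feasible set.
- An instance of P is linearizable if and only if its relaxed RLT form is bounded.
- The dimension of the lifted polytope is an explicit combination of the matching numbers of $H$.

For every type and every order of minimum degree, the asymptotic density that guarantees the second conclusion for feasible quadratic instances is exactly the density that guarantees feasibility. For example, all three conclusions hold for types $(k)$ and $(1,\dots,1)$ when the minimum codegree density is at least $\frac12+\varepsilon$ and $d\le\eta n$, where $\eta=\eta(k,\varepsilon)>0$. The constant $\frac12$ cannot be lowered.

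Our hypothesis forces $n>14k^2d$, so for smaller complete bipartite graphs the results of [16, 18] are still needed. For $k\ge3$, linearizability reduces P to a linear problem that may itself be NP-hard.

Section 2 gives the RLT form and the hypothesis. Section 3 finds a spanning set for the highest-degree directions of this form. Section 4 proves the characterization and locates the degree threshold. Section 5 computes the dimension, and Section 6 concludes.

## 2 RLT Form and Overview of Structure

### 2.1 RLT Form

Introduce a variable $y_S$ for each matching $S$ with $|S|\le d$, and identify $y_{\{e\}}$ with $x_e$. Multiplying the equations of P by monomials of degree less than $d$ and linearizing gives

$$\sum_{e\ni v,\ e\cap V(S)=\emptyset}y_{S\cup\{e\}}=y_S\qquad\forall\ (S,v),\ |S|<d,\ v\notin V(S),\tag{1}$$

where $V(S)$ is the set of vertices covered by $S$. The relaxed form is

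$$\text{LP}_d:\ \text{minimize}\Big\{\sum_Sc_Sy_S:\ (1),\ y_\emptyset=1,\ x\ge0\Big\}.$$

The variables $y_S$ with $|S|\ge2$ are unrestricted in sign. For the qap, $\text{LP}_2$ is the program $\overline{\text{RLT1}}''$ of [18].

A perfect matching $M$ *lifts* to the feasible point having $y_S=1$ if $S\subseteq M$ and $y_S=0$ otherwise. Let $Q_d(H)$ be the convex hull of the lifted points.

### 2.2 Robust Patterns and Roadmap

Following the absorbing method of Rödl, Ruciński and Szemerédi [17], call $Y\subseteq V\setminus e$ an *absorber* for a block $e$ if both $Y$ and $Y\cup e$ can be partitioned into edges. The empty set is an absorber for every edge.

A pattern of order $n>t$ is **$(q,t)$-robust** if the following two conditions hold.

- **(R1)** For every block $e$ and every set $X$ of at most $t$ vertices, $e$ has an absorber $Y$ with $Y\cap X=\emptyset$ and $|Y\cup e|\le q$.
- **(R2)** Every matching that covers at most $t$ vertices, including the empty matching, extends to a perfect matching.

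Necessarily $q\ge k$. Since $V$ splits into $n>t$ blocks, every set of at most $t$ vertices is disjoint from some block. We write

$$\omega=2kq,$$

so that $\omega\ge4q$ and the hypothesis $t\ge14kqd$ reads $t\ge7d\omega$.

The plan is to show that the highest-degree directions of (1) are spanned by products of $d$ small, disjoint exchanges of edges. By (R2), each such product is realized by $2^d$ perfect matchings, which leaves no room for an additional valid equation.

For graphs and $d=2$, these directions are the symmetric 2-cycles studied in [9]. We place them at the top of a chain complex and use a Mayer–Vietoris argument, in the spirit of the nerve arguments for matching complexes in [4].

## 3 Identification of the Directions of the RLT Form

In this section $H$ is $(q,t)$-robust.

### 3.1 Chains and Trades

A *chain* is a real linear combination $z$ of edges. Let $V(z)$ be the union of the edges with nonzero coefficient. We say that $z$ *avoids* $X$ if $V(z)\cap X=\emptyset$.

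Define $\partial e=\sum_{v\in e}v\in\mathbb R^V$ and extend linearly. A chain is *null* if $\partial z=0$. A *trade* is a null chain $M-M'$, where $M$ and $M'$ are matchings that cover the same vertices. Common edges may always be deleted from $M$ and $M'$.

**Lemma 3.1**

Let $|X|\le t-2$. The following chains exist and avoid $X$.

1. For each block $e$ disjoint from $X$, a *filling* with boundary $\sum_{v\in e}v$ and at most $q$ vertices.
2. For distinct $u,v\notin X$ in one class, a *link* with boundary $v-u$ and at most $2q$ vertices.
3. For some choice of vertices $u_i\in V_i$, an *anchor* with boundary $\sum_ir_iu_i$ and at most $\omega$ vertices.

**Proof**

For the first statement, take an absorber $Y$ disjoint from $X$, and subtract a partition of $Y$ into edges from one of $Y\cup e$.

For the second, take a block disjoint from $X\cup\{u,v\}$, and delete one of its vertices in the class of $u$ to obtain $g$. Subtract a filling of $g\cup\{u\}$ from a filling of $g\cup\{v\}$.

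For the third, take a block $b$ disjoint from $X$ and choose $u_i\in b\cap V_i$. To a filling of $b$ add, for each $i$ and each other vertex $u\in b\cap V_i$, a link with boundary $u_i-u$. At most $q+2q(k-1)\le\omega$ vertices are used. □

We reserve the three names for the finitely many chains obtainable in these ways.

**Lemma 3.2**

If $|X|\le t-\omega$, then every null chain avoiding $X$ is a linear combination of trades that avoid $X$ and have at most $\omega$ vertices each.

**Proof**

Let $\lambda$ be a linear functional on the chains avoiding $X$ that vanishes on all such trades. It suffices to show that $\lambda$ vanishes on null chains. All vertices below lie outside $X$.

For a block $e$, let $\lambda[e]$ be the value of $\lambda$ on a filling of $e$. Two fillings with disjoint absorbers differ by a trade on at most $2q$ vertices. Any two fillings can be compared with a third whose absorber is disjoint from both of theirs. Hence $\lambda[e]$ is well defined, and $\lambda[e]=\lambda(e)$ when $e$ is an edge.

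Let $u,v$ be distinct vertices of one class. Let $g,g'$ be disjoint sets, containing neither $u$ nor $v$, that form blocks with them. Fill the four blocks $g\cup\{v\}$, $g'\cup\{u\}$, $g\cup\{u\}$, $g'\cup\{v\}$ using pairwise disjoint absorbers that miss all four blocks. The sum of the first two fillings minus the sum of the last two is a trade on at most $4q$ vertices. Therefore

$$\lambda[g\cup\{v\}]-\lambda[g\cup\{u\}]=\lambda[g'\cup\{v\}]-\lambda[g'\cup\{u\}].$$

Comparison with a third set removes the assumption that $g$ and $g'$ are disjoint. Denote the common difference by $w(v,u)$.

Using one set $g$ for three vertices gives $w(v,u)+w(u,u')=w(v,u')$. Thus $w(v,u)=w_v-w_u$ for suitable numbers $w_v$. The quantity $\lambda[e]-\sum_{v\in e}w_v$ is unchanged when one vertex of $e$ is replaced within its class, so it is constant. Adding the same number to every $w_v$ makes it zero. Then $\lambda(z)$ is a linear function of $\partial z$, as required. □

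### 3.2 A Complex of Disjoint Cells

Define a chain complex

$$\mathbb R^E\xrightarrow{\ \partial\ }\mathbb R^V\xrightarrow{\ \partial\ }\mathbb R^m/\mathbb Rr$$

in degrees $2,1,0$. The second map sends each $v\in V_i$ to the class of the $i$th unit vector.

Its *cells* are the edges, the vertices, and the members of a fixed basis of $\mathbb R^m/\mathbb Rr$. The support of an edge $e$ is $e$, that of a vertex $v$ is $\{v\}$, and that of a cell of degree $0$ is empty. In set unions, a cell stands for its support.

For $X\subseteq V$, let $K_d(X)$ be spanned by the tensors $\xi_1\otimes\dots\otimes\xi_d$ of cells whose supports are pairwise disjoint and disjoint from $X$. This is a subcomplex of the $d$th tensor power, with the usual rule

$$\partial(\xi\otimes z)=\partial\xi\otimes z+(-1)^{\deg\xi}\,\xi\otimes\partial z .$$

We let $K_0(X)=\mathbb R$ in degree $0$. Let $Z_d(X)$ be the space of cycles in the top degree $2d$. It is also the top homology of $K_d(X)$.

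We will prove the following statement by induction on $d$.

$$\text{A}(d):\qquad H_j(K_d(X))=0\quad\text{whenever } j<2d\text{ and }|X|+(3j+d)\omega\le t .$$

Call a finite family $(Y_a)$ of vertex sets *dispersed* for $(X,d)$ if each member has at most $\omega$ vertices, and every set $W\subseteq V\setminus X$ with $|W|\le kd$ is disjoint from some member.

**Lemma 3.3**

Assume A$(d)$. Let $|X|+7d\omega\le t$, and let $(Y_a)$ be dispersed for $(X,d)$.

1. $Z_d(X)=\sum_aZ_d(X\cup Y_a)$.
2. Suppose $z_a\in Z_d(X\cup Y_a)$ and $\sum_az_a=0$. Then $(z_a)$ is a sum of families that equal $z$ at one index $a$, $-z$ at another index $a'$, and zero elsewhere, with $z\in Z_d(X\cup Y_a\cup Y_{a'})$.

**Proof**

Order the indices and put

$$L_p=\bigoplus_{|I|=p+1}K_d\Big(X\cup\bigcup_{a\in I}Y_a\Big).$$

The alternating sums of inclusions give a sequence of complexes

$$\cdots\to L_1\to L_0\to K_d(X)\to0 .$$

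This sequence is exact. Indeed, a basis tensor involves at most $kd$ vertices, so it misses some $Y_a$. Its contribution to the sequence is therefore the augmented chain complex of a nonempty simplex.

For $1\le p\le2d$ we have

$$|X|+(p+2)\omega+\big(3(2d-p)+d\big)\omega\le|X|+7d\omega\le t .$$

Thus A$(d)$ gives $H_{2d-p}(L_p)=H_{2d-p}(L_{p+1})=0$ for all $p\ge1$.

Let $N_p$ be the kernel of the map leaving $L_p$. The short exact sequences $0\to N_{p+1}\to L_{p+1}\to N_p\to0$ give injections

$$H_{2d-1}(N_0)\hookrightarrow H_{2d-2}(N_1)\hookrightarrow\cdots,\qquad H_{2d-1}(N_1)\hookrightarrow H_{2d-2}(N_2)\hookrightarrow\cdots .$$

Both strings reach negative degrees, so $H_{2d-1}(N_0)=H_{2d-1}(N_1)=0$. Consequently the maps $H_{2d}(L_0)\to H_{2d}(K_d(X))$ and $H_{2d}(L_1)\to H_{2d}(N_0)$ are onto. These are the two assertions. □

**Theorem 3.1**

Statement A$(d)$ holds for every $d\ge0$.

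**Proof**

The case $d=0$ is trivial. Let $d\ge1$, assume A$(d-1)$, and put $D=2d-2$. Fix $j<2d$ and $X$ with $|X|+(3j+d)\omega\le t$.

Filter $K_d(X)$ by the degree of the first cell. The graded pieces are direct sums of the complexes $\xi\otimes K_{d-1}(X\cup\xi)$. If $j<D$, none of these has homology in degree $j$, by A$(d-1)$ and $|\xi|\le\omega$. Hence $H_j(K_d(X))=0$.

Suppose now that $j\in\{D,D+1\}$. Then

$$|X|+\omega+7(d-1)\omega\le t.\tag{2}$$

Write $Z=Z_{d-1}$. By (2), Lemma 3.3 applies to $Z(X\cup X')$ whenever $|X'|\le\omega$. Also, each $K_{d-1}(X\cup\xi)$ has homology only in degree $D$.

Consider the subcomplex

$$\mathcal C=\bigoplus_\xi\ \xi\otimes Z(X\cup\xi)\ \subseteq K_d(X),$$

where $\xi$ ranges over the cells disjoint from $X$. The quotient by $\mathcal C$ is acyclic, because its graded pieces are sums of the acyclic complexes $\xi\otimes\big(K_{d-1}(X\cup\xi)/Z(X\cup\xi)\big)$. It therefore suffices to prove that $\mathcal C$ is exact in degrees $D$ and $D+1$.

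By (2), we have $|X|+k(d-1)\le t-2$. Lemma 3.1 can thus be applied to $X\cup W$ for every $W$ with $|W|\le k(d-1)$, and some block misses $X\cup W$. This shows that each family used below is dispersed.

*Degree $D$.* Let $\xi$ be a cell of degree $0$ and let $z\in Z(X)$. Apply Lemma 3.3(1) to the blocks $b$ disjoint from $X$, obtaining $z=\sum_bz_b$ with $z_b\in Z(X\cup b)$. Each $b$ meets every class, so $\xi$ is the boundary of a combination of vertices of $b$. Hence each $\xi\otimes z_b$ is a boundary.

*Degree $D+1$.* We first show that the following elements are boundaries:

$$(v-u)\otimes z\quad\text{with }u,v\notin X\text{ in one class and }z\in Z(X\cup\{u,v\}),\tag{3}$$

$$\Big(\sum_{v\in b}v\Big)\otimes z\quad\text{with }b\text{ a block disjoint from }X\text{ and }z\in Z(X\cup b).\tag{4}$$

For (3), apply Lemma 3.3(1) to the sets $V(\sigma)$, where $\sigma$ ranges over the links with boundary $v-u$ that avoid $X$. This gives $z=\sum_\sigma z_\sigma$, and (3) is the boundary of $\sum_\sigma\sigma\otimes z_\sigma$. For (4), argue in the same way with fillings of $b$.

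Now let $w=\sum_vv\otimes z_v$ be a cycle of $\mathcal C$, and put $\pi_i=\sum_{v\in V_i}z_v$. The cycle condition says that there is one $z\in Z(X)$ with $\pi_i=r_iz$ for every $i$.

Write $z=\sum_bz_b$ as above, and subtract the corresponding boundaries (4) from $w$. We may then assume that every $\pi_i$ is zero. For each $i$, apply Lemma 3.3(2) to the singletons $\{v\}$ with $v\in V_i\setminus X$. This expresses $w$ as a sum of boundaries (3). □

### 3.3 A Spanning Set of Directions

**Theorem 3.2**

If $|X|+7d\omega\le t$, then $Z_d(X)$ is spanned by tensors $\tau_1\otimes\dots\otimes\tau_d$, where the $\tau_s$ are pairwise vertex-disjoint trades that avoid $X$ and have at most $\omega$ vertices each.

**Proof**

We use induction on $d$, the case $d=0$ being trivial. Let $h\in Z_d(X)$ with $d\ge1$. Lemma 3.3 is available in every degree by Theorem 3.1, and Lemma 3.1 again shows that the families below are dispersed.

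Apply Lemma 3.3(1) to the vertex sets of the anchors avoiding $X$. We may thereby assume that $h\in Z_d(X\cup B)$, where $B=V(\rho)$ for an anchor $\rho$ with $\partial\rho=\sum_ir_iu_i$. Note that every $u_i$ lies in $B$.

Write $h=\sum_ee\otimes h_e$ over the edges disjoint from $X\cup B$. Since $h$ is a cycle,

$$h_e\in Z_{d-1}(X\cup B\cup e),\qquad\sum_{e\ni v}h_e=0\quad\forall\,v.\tag{5}$$

Summing the second relation over $v\in V_1$ gives $\sum_eh_e=0$.

For $v\in V_i\setminus(X\cup B)$, let $\Lambda_v$ be the set of links that avoid $X$ and have boundary $v-u_i$. For a choice $\boldsymbol\sigma=(\sigma_v)_{v\in e}$ with $\sigma_v\in\Lambda_v$, the set $Y_{\boldsymbol\sigma}=\bigcup_{v\in e}V(\sigma_v)$ has at most $2kq=\omega$ vertices and contains $e$.

These sets are dispersed for $(X\cup B\cup e,\,d-1)$, and $|X\cup B\cup e|+7(d-1)\omega\le t$. Lemma 3.3(1) therefore gives

$$h_e=\sum_{\boldsymbol\sigma}h_{e,\boldsymbol\sigma},\qquad h_{e,\boldsymbol\sigma}\in Z_{d-1}(X\cup B\cup Y_{\boldsymbol\sigma}).$$

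Let $g_{v,\sigma}$ be the sum of the $h_{e,\boldsymbol\sigma}$ having $v\in e$ and $\sigma_v=\sigma$. Because $\sum_eh_e=0$,

$$h=\sum_{e,\boldsymbol\sigma}\Big(e-\rho-\sum_{v\in e}\sigma_v\Big)\otimes h_{e,\boldsymbol\sigma}+\sum_v\sum_{\sigma\in\Lambda_v}\sigma\otimes g_{v,\sigma}.\tag{6}$$

Each chain in parentheses is null, and its vertices lie in $B\cup Y_{\boldsymbol\sigma}$.

In the second sum, $g_{v,\sigma}\in Z_{d-1}(X\cup B\cup V(\sigma))$, and $\sum_\sigma g_{v,\sigma}=0$ by (5). Apply Lemma 3.3(2) with base set $X\cup B\cup\{v\}$. The part of (6) belonging to $v$ becomes a sum of terms $(\sigma-\sigma')\otimes g$ with $g\in Z_{d-1}(X\cup V(\sigma)\cup V(\sigma'))$. Each chain $\sigma-\sigma'$ is null.

Thus $h$ is a sum of tensors $z\otimes h'$, where $z$ is a null chain avoiding $X$, $|V(z)|\le2\omega$, and $h'\in Z_{d-1}(X\cup V(z))$.

By induction, $h'$ is a combination of products of $d-1$ disjoint trades, each having at most $\omega$ vertices and avoiding $X\cup V(z)$. For each such product, apply Lemma 3.2 to write $z$ as a combination of trades that avoid $X$ and the at most $(d-1)\omega$ vertices of the product. □

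## 4 Necessary and Sufficient Condition for Linearizable

### 4.1 Characterizing All Valid Equations

**Theorem 4.1**

Let $H$ be $(q,t)$-robust with $t\ge14kqd$. Every equation $\sum_{|S|\le d}\alpha_Sy_S=0$ that holds at all lifted perfect matchings is a linear combination of the equations (1). Hence (1) and $y_\emptyset=1$ describe the affine hull of $Q_d(H)$.

**Proof**

Suppose that $\alpha_S=0$ for $|S|>j$. We use induction on $j\le d$. If $j=0$, then $\alpha_\emptyset=0$, because $H$ has a perfect matching.

Let $j\ge1$. Define a linear functional $\alpha$ on the top degree of $K_j(\emptyset)$ by

$$\alpha(e_1\otimes\dots\otimes e_j)=\alpha_{\{e_1,\dots,e_j\}}.$$

Take pairwise disjoint trades $\tau_s=M_s-M_s'$, $s=1,\dots,j$, each on at most $\omega$ vertices. By (R2), some matching $M_0$ completes $M_1\cup\dots\cup M_j$ to a perfect matching. Replacing any of the $M_s$ by $M_s'$ gives $2^j$ perfect matchings.

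Add the given equation over these matchings, with sign $-1$ for each replacement. The term of $S$ cancels unless $S$ contains an edge of every trade. Since $|S|\le j$, what remains is

$$\alpha(\tau_1\otimes\dots\otimes\tau_j)=0 .$$

By Theorem 3.2, $\alpha$ vanishes on $Z_j(\emptyset)$.

Now consider the homogeneous system

$$\sum_{e\ni v,\ e\cap V(S)=\emptyset}h_{S\cup\{e\}}=0\qquad\forall\ (S,v),\ |S|=j-1,\ v\notin V(S).\tag{7}$$

Its solutions correspond exactly to the symmetric tensors in $Z_j(\emptyset)$. The vector $(\alpha_S)_{|S|=j}$ is therefore orthogonal to every solution of (7), and so is a combination of the rows of (7). Subtract the same combination of the equations (1). The result is a valid equation with no term of size $j$, and the induction hypothesis applies. □

### 4.2 The Linearizable Condition

**Theorem 4.2**

Let $H$ be $(q,t)$-robust with $t\ge14kqd$. An instance of P of degree at most $d$ is linearizable if and only if $\text{LP}_d$ is bounded.

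**Proof**

*(if)* The program is feasible, so it has a dual solution. This solution expresses $\sum_Sc_Sy_S$ as a combination of the equations (1) plus a form $\kappa y_\emptyset+\sum_e\hat c_ex_e$. Evaluating at the lifted perfect matchings shows that the instance is linearizable.

*(only if)* The form $\sum_Sc_Sy_S-\kappa y_\emptyset-\sum_e\hat c_ex_e$ vanishes at every lifted perfect matching. By Theorem 4.1, it vanishes on the feasible region of $\text{LP}_d$. On that region $0\le x\le1$, so the objective is bounded. □

For fixed $k$ and $d$, linearizability over these patterns can thus be decided, and a linearization computed, by solving one linear system of polynomial size.

### 4.3 The Minimum Degree Threshold

Fix the type and an integer $1\le\ell\le k-1$. For an $\ell$-set $L$ contained in some block, consider the proportion of the blocks containing $L$ that are edges. Let $\delta_\ell(H)$ be the least such proportion. Let $\mu_\ell$ be the infimum of the numbers $\beta$ such that every pattern of sufficiently large order with $\delta_\ell\ge\beta$ has a perfect matching.

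For types $(k)$ and $(1,\dots,1)$, it is known that $\mu_{k-1}=\frac12$ [11]; see also [2, 17]. Many other values are unknown, but the next theorem does not need them. The device of passing a degree condition to a small random subset has been used in this way before, for example by Ferber and Kwan [8].

**Theorem 4.3**

1. For every $\varepsilon>0$ there is an $\eta>0$, depending also on the type and $\ell$, with the following property. If $\delta_\ell(H)\ge\mu_\ell+\varepsilon$ and $1\le d\le\eta n$, then $H$ is $(q,t)$-robust for some $q,t$ with $t\ge14kqd$. In particular, Theorems 4.1 and 4.2 apply.
2. For every $0<\beta<\mu_\ell$ there are patterns of arbitrarily large order that have $\delta_\ell\ge\beta$, have a perfect matching, and admit a linearizable quadratic instance for which $\text{LP}_2$ is unbounded.

**Proof**

*Part 1.* Implied constants depend only on the type. Choose $n_0$ so that every pattern of order at least $n_0$ with $\delta_\ell\ge\mu_\ell+\varepsilon/4$ has a perfect matching. We choose a small $\theta>0$, then a large integer $s\ge n_0$, and then take $n$ large. Put $t=\lfloor\theta n\rfloor$ and $q=k(s+1)$.

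Deleting the vertices of a matching that covers at most $t$ vertices lowers $\delta_\ell$ by $O(\theta)$. The remaining pattern has a perfect matching, which proves (R2).

For (R1), fix $e$ and $X$. For each $i$, sample $r_is$ vertices independently and uniformly from $V_i\setminus(X\cup e)$. All samples are distinct with probability $1-O(s^2/n)$.

Regard the $ks$ samples and the $k$ vertices of $e$ as positions. Fix $\ell$ positions whose classes fit into a block, and condition on distinct values $L$ for them. Among the choices of $k-\ell$ further sampled positions that complete the type, let $\varphi$ be the proportion that form an edge with $L$. Then

$$\mathbb E\varphi\ge\mu_\ell+\varepsilon-O(\theta)-O(1/n).$$

Changing one sample changes $\varphi$ by $O(1/s)$. By the bounded differences inequality [15], the event $\varphi<\mu_\ell+\varepsilon/2$ has probability at most $\exp(-\Omega(\varepsilon^2s))$. There are $O(s^\ell)$ choices of positions, so some sample $Y$ has distinct vertices and avoids all these events.

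Completions that use a vertex of $e$ make up a proportion $O(1/s)$ of all completions. Hence the patterns induced on $Y$ and on $Y\cup e$ both have $\delta_\ell\ge\mu_\ell+\varepsilon/4$, and both have perfect matchings. Thus $Y$ is the required absorber.

Finally, take $\eta\le\theta/(28kq)$, small enough that $\eta n\ge1$ makes $n$ as large as needed above.

*Part 2.* We first record a source of unbounded directions. Let $z_1,\dots,z_d$, with $d\ge2$, be null chains on pairwise disjoint vertex sets. Define

$$h_{\{e_1,\dots,e_d\}}=\prod_{s=1}^d z_s(e_s)\qquad\text{for } e_s\text{ in the support of }z_s,\tag{8}$$

and $h_S=0$ for all other $S$. Each nontrivial sum in (1) has a coordinate of some $\partial z_s$ as a factor. So $h$ satisfies (1), with $h_\emptyset=0$ and zero $x$-part. A feasible $\text{LP}_d$ is therefore unbounded whenever its objective is nonzero at $h$.

Take a pattern of large order $n$ with $\delta_\ell\ge\beta$ and no perfect matching. *Enlarge* it by adding a block of new vertices and declaring every block that meets a new vertex to be an edge. This does not decrease $\delta_\ell$.

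After $n$ enlargements a perfect matching exists: pair $n$ disjoint old blocks with the new blocks, and exchange one vertex within each pair. Let $H'$ be the last pattern in the sequence with no perfect matching. Let $H$ be its enlargement, with new block $e^*$. Then $H$ has a perfect matching, but none containing the edge $e^*$.

Choose an edge $g$ of $H'$. Exchanging one vertex between $e^*$ and $g$ gives a trade $z_1$ containing $e^*$.

The pattern $H'-g$ has edge density at least $\beta-o(1)$. By a theorem of Erdős [7], a sufficiently large $k$-uniform hypergraph of fixed positive density contains a complete $k$-partite $k$-uniform hypergraph with parts of size two. Such a subhypergraph of $H'-g$ supports a nonzero trade $z_2$.

Let $f$ be an edge of $z_2$. The objective $x_{e^*}x_f$ is zero on every perfect matching of $H$, so it is linearizable. Its lifted form is nonzero at the direction (8) built from $z_1$ and $z_2$. □

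The range $d\le\eta n$ also has the correct order of magnitude, as the next example shows.

**Example 1**

Take the complete pattern of type $(1,\dots,1)$ with $k\ge3$ and $n=2d\ge4$, and label each class by $1,\dots,n$. Let $U$ consist of the vertices with labels at most $d$. Consider the objective

$$\sum_{V(S)=U}\ \prod_{e\in S}x_e\ -\sum_{V(S)=V\setminus U}\ \prod_{e\in S}x_e .$$

A perfect matching restricts to a partition of $U$ exactly when it restricts to a partition of $V\setminus U$. The objective is therefore zero at every feasible point.

For $s=1,\dots,d$ and $s'=s+d$, put

$$z_s=(s,s,s,\dots,s)-(s,s',s,\dots,s)-(s',s,s,\dots,s)+(s',s',s,\dots,s).$$

These null chains are pairwise vertex-disjoint. At the direction (8), the first sum equals $1$. The second equals $0$, because no third label exceeds $d$. Hence $\text{LP}_d$ is unbounded, although the instance is linearizable.

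## 5 Dimension of the RLT Form

Let $p_a$ be the number of matchings of $H$ with $a$ edges, so that $p_0=1$ and $p_1=|E|$.

**Theorem 5.1**

Let $H$ be $(q,t)$-robust with $t\ge14kqd$. Then

$$\dim Q_d(H)=\sum_{a=0}^d(-1)^{d-a}\binom{k(n-a)-m}{d-a}p_a\;-\;1 .$$

**Proof**

The number $\dim Q_d(H)+1$ is the dimension of the space of linear forms in $y$ modulo those that vanish on the lifted points. Filter this space by the largest $|S|$ that occurs. By Theorem 4.1, applied in each degree $j\le d$, the $j$th quotient has the same dimension $D_j$ as the solution space of (7). Here $D_0=1$.

The symmetric group on $j$ letters acts on $K_j(\emptyset)$ by permuting the factors, with a sign for each interchange of two cells of odd degree. This action commutes with $\partial$, and taking invariants is exact over $\mathbb R$. By Theorem 3.1, the invariant subcomplex has homology only in degree $2j$, where its dimension is $D_j$. Thus $D_j$ is its Euler characteristic.

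A basis element of the invariant subcomplex is specified by three choices, whose sizes total $j$:

- a matching of $a$ edges;
- a set of $b$ of the $k(n-a)$ uncovered vertices;
- a multiset of cells of degree $0$, of which there are $m-1$ kinds.

Its degree is $2a+b$. Hence $D_j$ is the coefficient of $\zeta^j$ in

$$\sum_ap_a\,\zeta^a\,(1-\zeta)^{k(n-a)}\,(1-\zeta)^{-(m-1)} .$$

The sum $D_0+\dots+D_d$ is the coefficient of $\zeta^d$ after one further division by $1-\zeta$. This gives the formula. □

For quadratic objectives, the dimension is

$$p_2-(kn-k-m)\,|E|+\binom{kn-m}{2}-1 .$$

For the qap we have $k=m=2$, $|E|=n^2$ and $p_2=n^2(n-1)^2/2$. The expression then reduces to $n+(n-1)^2(n-2)^2/2$, the value in [18, Theorem 3.5].

## 6 Conclusions

The link between linearizability and boundedness of the RLT form does not depend on the symmetry of the assignment polytope. It holds in degree $d$ for every $(q,t)$-robust pattern with $t\ge14kqd$, and the same hypothesis gives the affine hull and the dimension of the lifted polytope. In terms of minimum degree, the threshold for the characterization coincides asymptotically with the threshold for feasibility.

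Two questions remain. We have not tried to optimize the factor $14kq$, and it would be useful to know whether the dependence on $q$ can be removed. Also, planar assignment problems with forbidden cells lie outside our framework, since an arbitrary block of their constraints need not have an absorber. Treating them would appear to require a longer complex than that of Section 3.2.

## Bibliography

[1] W. Adams, T. Johnson, Improved linear programming-based lower bounds for the quadratic assignment problem, *DIMACS Ser. Discrete Math. Theoret. Comput. Sci.* 16, 43–75, 1994.

[2] R. Aharoni, A. Georgakopoulos, P. Sprüssel, Perfect matchings in r-partite r-graphs, *European J. Combin.* 30, 39–42, 2009.

[3] G. Appa, D. Magos, I. Mourtos, On multi-index assignment polytopes, *Linear Algebra Appl.* 416, 224–241, 2006.

[4] A. Björner, L. Lovász, S. Vrećica, R. Živaljević, Chessboard complexes and matching complexes, *J. London Math. Soc.* 49, 25–39, 1994.

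[5] G. Braun, J. Brown-Cohen, A. Huq, S. Pokutta, P. Raghavendra, A. Roy, B. Weitz, D. Zink, The matching problem has no small symmetric SDP, *Math. Program.* 165, 643–662, 2017.

[6] A. Ćustić, B. Klinz, The constant objective value property for multidimensional assignment problems, *Discrete Optim.* 19, 23–35, 2016.

[7] P. Erdős, On extremal problems of graphs and generalized graphs, *Israel J. Math.* 2, 183–190, 1964.

[8] A. Ferber, M. Kwan, Dirac-type theorems in random hypergraphs, *J. Combin. Theory Ser. B* 155, 318–357, 2022.

[9] H. van der Holst, S. Norine, R. Thomas, Pairs of disjoint cycles, arXiv:1711.04232.

[10] S.N. Kabadi, A.P. Punnen, An $O(n^4)$ algorithm for the QAP linearization problem, *Math. Oper. Res.* 36, 754–761, 2011.

[11] D. Kühn, D. Osthus, Matchings in hypergraphs of large minimum degree, *J. Graph Theory* 51, 269–280, 2006.

[12] J. Lee, The dimension of multi-index assignment polytopes and Latin-square transversal polytopes, via association schemes, arXiv:2611.12780.

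[13] Y. Li, J. Liu, B. Rhoades, Derangement permutation matrices and orbit harmonics, arXiv:2607.28157.

[14] J. Liu, Y. Ma, B. Rhoades, H. Zhu, Involution matrix loci and orbit harmonics, preprint, 2024.

[15] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press, 148–188, 1989.

[16] B. Rhoades, Increasing subsequences, matrix loci, and Viennot shadows, arXiv:2306.08718.

[17] V. Rödl, A. Ruciński, E. Szemerédi, Perfect matchings in large uniform hypergraphs with large minimum collective degree, *J. Combin. Theory Ser. A* 116, 613–636, 2009.

[18] L. Waddell, *Linear Programming Methods for Identifying Solvable Cases of the Quadratic Assignment Problem*, Ph.D. dissertation, Clemson University, 2015.

[19] L. Waddell, A polyhedral characterization of linearizable quadratic combinatorial optimization problems, *Discrete Appl. Math.* 376, 281–293, 2025.

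[20] L. Waddell, W. Adams, Characterizing linearizable QAPs by the level-1 reformulation-linearization technique, *Discrete Optim.* 51, 2024.
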